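# How Large a Network Can Be Released under Node Differential Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Releasing a network under node differential privacy lets analysts compute statistics that the data holder did not anticipate. The GRAND mechanism of Liu, Bi and Li does this for latent space models, at the cost of an unprotected hold-out set, and it preserves the latent distribution and fixed motif densities. We determine when this guarantee can be strengthened to closeness in total variation. Suppose the input has $N$ nodes, $m$ of them unprotected, the latent dimension is $d$, and the budget is $\varepsilon\le1$. Up to logarithmic factors, the largest faithful release has $\max\{m,(\varepsilon N)^{2/(d+2)}\}$ nodes when the latent distribution is arbitrary. When $d\ge3$ and the latent density lies between two positive constants, the limit becomes $\max\{m,(\varepsilon N)^{2/d}\}$. For inner product models on a ball, we attain the size $(\varepsilon N)^{2/d}$ in polynomial time, with pure privacy for every node and no smoothness assumption on the density.

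## 1 Introduction

A custodian of a sensitive network would often like to publish a substitute on which any analysis behaves as it would on real data. Node differential privacy makes this difficult, because the release must conceal all the connections of each individual at once.

Liu, Bi and Li (2025) proposed GRAND for this purpose. It fits a latent space model on $m$ hold-out nodes, which receive no formal protection. It then estimates the other $n$ latent vectors one at a time, perturbs them, and draws a new network. The authors summarize their theory by saying that the release asymptotically has the distribution of the original. Their theorems establish this for latent distribution functions and fixed motif densities. They also ask whether the hold-out set can be protected, and they discuss making $n$ as large as possible.

In this work, we ask how far that guarantee can be improved. We call a release *faithful* if its law is within $o(1)$ in total variation of the law of a real $n$-node network. Every test and confidence procedure then keeps its asymptotic error probabilities on the release. We find the largest possible size of a faithful release, and we show that a hold-out set raises this limit essentially no further than publishing the hold-out network would.

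Section 2 places the results among earlier work, and Section 3 gives definitions. Section 4 describes our mechanism, Section 5 states the theorems, and Section 6 discusses their scope. All proofs are in the appendix.

## 2 Private Network Release and Our Contributions

***Estimation vs. release.*** Much of the node privacy literature estimates a specified object, such as a graphon (Borgs et al., 2018; Chen et al., 2024) or community labels (Marchis et al., 2026). GRAND releases a network, with guarantees for particular summaries. Without privacy, Jiang et al. (2026) generate latent space networks and bound the Kullback–Leibler divergence divided by $n^2$. None of these criteria controls total variation for the whole network.

***Independent records vs. networks.*** Raskhodnikova et al. (2021) introduced private sampling in total variation, following the sample amplification problem of Axelrod et al. (2020). They showed that one accurate sample from a $k$-point distribution requires order $k/\varepsilon$ records. Cheu and Nayak (2024) studied several independent outputs, and Zare Moayedi et al. (2026) obtained nearly optimal bounds for Gaussians.

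Letting $k\to\infty$ shows that an arbitrary distribution on a cube does not permit even one faithful private record. Networks behave differently, because an $n$-node network reveals its latent vectors only to precision $n^{-1/2}$. The effective alphabet has size $n^{d/2}$ and grows with the release.

***Our contributions.*** We obtain the following limits, up to logarithmic factors in the second entry of each maximum.

| Latent distributions | Largest faithful release | Attained for |
|---|---|---|
| Arbitrary, $d\ge1$ | $\max\{m,(\varepsilon N)^{2/(d+2)}\}$ | Every analytic model |
| Density bounded above and below, $d\ge3$ | $\max\{m,(\varepsilon N)^{2/d}\}$ | Inner product models on a ball, in polynomial time |

The impossibility results cover every nondegenerate analytic model and every mechanism, including approximately private ones. Beyond these limits the total variation error tends to one.

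Several tools have earlier sources. Hiding a random support, and sampling from a clipped unbiased estimate, both appear in Raskhodnikova et al. (2021). Our correlation test is related to tracing (Dwork et al., 2015) and one-run auditing (Steinke et al., 2023). Our entropy bound adapts the moment matching of Ghosal and van der Vaart (2001) and is combined with private hypothesis selection (Bun et al., 2019). We fit the model by convex initialization and gradient descent, as in Ma et al. (2020). Our quality weight is a soft form of propose-test-release (Dwork and Lei, 2009).

## 3 Node Privacy, Latent Space Models and Faithful Release

***Notations.*** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Positive constants $c,C$ depend only on the model and on fixed density bounds. The symbol $\tilde O$ hides powers of $\log n$. Limits are taken as $n\to\infty$, and $N,m,\varepsilon,\delta$ may depend on $n$.

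### 3.1 Node Privacy with a Hold-out Set

**Definition 1.** A mechanism $\mathcal M$ maps networks on $[N]$ to random networks on $[n]$. It is *$(\varepsilon,\delta)$-node private with $m$ hold-out nodes* if
$$\mathbb P(\mathcal M(A)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(A')\in E)+\delta$$
for every $E$, whenever $A,A'$ differ only in the row and column of one node $i>m$.

GRAND has $\delta=0$ and $N=n+m$. The case $m=0$ is ordinary node differential privacy.

### 3.2 Latent Space Models

Draw $Z_1,\dots,Z_n$ independently from an unknown $F$ on $K\subset\mathbb R^d$. Join each pair independently with probability $W(Z_i,Z_j)$, where $W$ is known. Let $P_F^n$ be the law of this network.

**Assumption 1.** The set $K$ is compact and convex with nonempty interior. The symmetric function $W$ is real analytic near $K\times K$, and $0<W<1$ on $K\times K$. For some $x,y_1,\dots,y_d\in K$, the vectors $\nabla_xW(x,y_l)$ are linearly independent.

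**Example 1.** Both generative functions analyzed by Liu et al. satisfy Assumption 1. One is $x^\top y$, on a cube where $0<x^\top y<1$. The other is the logistic function of $x^\top y+\alpha+\alpha'$, on any cube, with $\alpha$ counted as a coordinate.

**Example 2 (Inner product model on a ball).** Let $K$ be the unit ball and $W(x,y)=\sigma(x^\top y)$, where $\sigma$ is analytic, $0<\sigma<1$ and $\sigma'>0$ on $[-1,1]$. This includes logistic and affine links.

**Definition 2.** The *release error* over a class $\mathcal F$ is
$$\mathcal R(\mathcal M,\mathcal F)=\sup_{F\in\mathcal F}\mathrm{TV}\big(\mathrm{Law}(\mathcal M(A)),P_F^n\big),\qquad A\sim P_F^N .$$

We write $\mathcal F_{\rm all}$ for all distributions on $K$, and $\mathcal F(\beta,\Lambda)$ for those with a density satisfying $\beta\le f\le\Lambda$.

## 4 The Proposed Method

This section treats Example 2, with $d\ge3$ and fixed $\beta,\Lambda>0$.

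### 4.1 A Prototype with Known Latent Vectors

Suppose the latent vectors were observed. We could propose uniform points in $K$ and accept each with probability proportional to a kernel density estimate. A kernel of width slightly below $n^{-1/2}$ that reproduces polynomials has a bias that an $n$-node network cannot detect. If nearby proposals use separate batches of data, the accepted points are independent. One record moves only a few acceptance probabilities, each by about $n^{d/2}/N$, so the acceptance coins supply the privacy.

To define such a kernel, set
$$r=\lceil3\log_2n\rceil,\qquad h=\frac1{\sqrt n\log n},\qquad b=\frac h{(\log n)^{C_1}},$$
with $C_1$ a large constant. Its positive part is
$$S_0(u,x)=\frac{(1-\|u-x\|/b)_+}{\int_K(1-\|y-x\|/b)_+\,dy},\qquad u,x\in K.$$
There is a constant $c_1>0$ with $\int_KS_0(u,x)\,dx\in[c_1,1/c_1]$ for all $u$.

Let $\Pi$ be the reproducing kernel of the polynomials of degree at most $r$ under the weight $\varrho(z)=(1-\|z\|^2)_+$. With $z_y=x+(y-x)/h$, define
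$$J_x(u,y)=h^{-d}\varrho(z_u)\Pi(z_u,z_y).$$
As a function of $u$, this is supported in $(1-h)x+hK\subset K$. It satisfies $\int J_x(u,y)p(u)\,du=p(y)$ whenever $\deg p\le r$.

### 4.2 Release with Node-wise Estimation

We keep GRAND's node-wise estimation, but we also protect the reference nodes. Call the first $M=\lfloor N/2\rfloor$ nodes *anchors*, and let $B$ be their adjacency matrix. Lemma C.1 constructs from $B$ fitted vectors $\tilde x_1,\dots,\tilde x_M\in K$ and a quality weight $\chi\in[0,1]$.

Let $\Psi'=\sigma$. For each non-anchor $i$, set
$$\hat x_i=\arg\min_{x\in K}\sum_{j\le M}\{\Psi(x^\top\tilde x_j)-A_{ij}x^\top\tilde x_j\}.\tag{1}$$
Put $\hat G(x)=M^{-1}\sum_j\sigma(x^\top\tilde x_j)\tilde x_j$, with Jacobian $D\hat G$. The sandwich covariance of (1) is
$$V(x)=D\hat G(x)^{-1}\Big[M^{-2}\sum_j\{\sigma(1-\sigma)\}(x^\top\tilde x_j)\,\tilde x_j\tilde x_j^\top\Big]D\hat G(x)^{-1}.$$
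Our kernel is
$$S(u,x)=S_0(u,x)+J_x(u,x)-\int_KS_0(y,x)J_x(u,y)\,dy-\tfrac12\big\langle V(x),\nabla_y^2J_x(u,y)|_{y=x}\big\rangle .$$
By construction,
$$\int_KS(u,x)p(u)\,du=p(x)-\tfrac12\langle V(x),\nabla^2p(x)\rangle,\qquad\deg p\le r.\tag{2}$$
The last term cancels the leading effect of estimation noise.

Let $q=\lceil C_2Nh^d\rceil$, with $C_2$ large. Write $\sum^{(q)}s_i$ for the sum of the $q$ largest positive parts of the $s_i$, minus the sum of the $q$ largest negative parts. Set $a_-=c_1\beta/2$ and $a_+=2\Lambda/c_1$.

**Algorithm 1.** *Input: a network on $N$ nodes.*

1. Draw $T=\lceil4a_+n/a_-\rceil$ uniform proposals $U_t\in K$. Call two proposals neighbors if their distance is at most $4h$. Set $c(t)=2$ if $U_t$ has an earlier neighbor, and $c(t)=1$ otherwise.
2. Choose disjoint batches $I_1,I_2$ of non-anchors, with independent Poisson$(N/8)$ sizes. If the batches do not fit, or a proposal has two neighbors, return the empty network.
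3. Compute the anchor fit and $\chi$. If $\chi>0$, compute (1) and $\hat f_t=\frac8N\sum^{(q)}_{i\in I_{c(t)}}S(U_t,\hat x_i)$.
4. Accept each $U_t$ independently with probability
$$p_t=\frac{\chi\,\mathrm{clip}_{[a_-,a_+]}(\hat f_t)+(1-\chi)a_-}{2a_+}.$$
5. Draw a network from $W$ on the first $n$ accepted points. If there are fewer than $n$, return the empty network.

## 5 Theoretical Guarantees

### 5.1 The Limit on Release Size

**Theorem 1 (Lower Bound).** Under Assumption 1, there are $\beta_0,\Lambda_0>0$ with the following property. Fix $\gamma>0$, and let $\beta\in[0,\beta_0]$ possibly depend on $n$. Suppose $n\ge(1+\gamma)m$, $\delta=o(n/N)$, and
$$\{(e^\varepsilon-1)N+n\}\Big(\beta+\frac1n\Big)=o(n^{d/2}).\tag{3}$$
Then every $(\varepsilon,\delta)$-node private mechanism with $m$ hold-out nodes satisfies
$$\mathcal R(\mathcal M,\mathcal F(\beta,\Lambda_0))\to1.$$
This remains true if the densities must also be $\Lambda_0$-Lipschitz.

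Let $\varepsilon\le1$. Taking $\beta=0$ excludes $n\gg(\varepsilon N)^{2/(d+2)}$. Taking $\beta=\beta_0$ and $d\ge3$ excludes $n\gg(\varepsilon N)^{2/d}$.

**Remark 1.** Both side conditions are needed. If $n\le m$, a subnetwork of the hold-out network is an exact release with $\varepsilon=\delta=0$. If $\delta\ge n/N$, so is the subnetwork on $n$ randomly chosen nodes.

On a cube, positive Lipschitz densities satisfy the regularity conditions in Assumption 2 of Liu et al. The next consequence therefore applies within their framework.

**Corollary 1.** Let $d\ge3$, $N=n+m$ and $m\le(1/2-\gamma)N$. If $\varepsilon\le(d/2-1-\gamma)\log N$ and $\delta\to0$, then the release error over $\Lambda_0$-Lipschitz densities in $\mathcal F(\beta_0,\Lambda_0)$ tends to one.

Thus any faithful version of GRAND must leave asymptotically half the nodes unprotected. Once $m\ge n$, it could simply publish their network.

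### 5.2 Attaining the Limit without a Hold-out Set

**Theorem 2 (Arbitrary Latent Distributions).** Suppose Assumption 1 holds, $\varepsilon\le1$, and $n^{1+d/2}(\log n)^{d+1}=o(\varepsilon N)$. There is an $(\varepsilon,0)$-node private mechanism with $m=0$ and $\mathcal R(\mathcal M,\mathcal F_{\rm all})\to0$.

**Theorem 3 (Bounded Densities).** Consider Example 2 with $d\ge3$, and fix $\beta,\Lambda>0$. There is a constant $C$ such that the following holds when $\varepsilon\le1$ and
$$n^{d/2}(\log n)^C\le\varepsilon N.$$
For large $n$, Algorithm 1 is $(\varepsilon,0)$-node private on all inputs, with $m=0$. It uses polynomially many arithmetic operations and link evaluations, and $\mathcal R(\mathcal M,\mathcal F(\beta,\Lambda))\to0$.

**Remark 2.** Theorem 3 allows discontinuous densities, whereas Theorem 1 holds for Lipschitz ones. Lipschitz smoothness therefore does not change the exponent. A positive lower bound on the density does.

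## 6 Discussion

**What the lower bound means.** Theorem 1 does not conflict with the consistency theorems for GRAND. Any fixed list of motif densities may be preserved while the full law is distinguishable. Our mechanisms achieve the stronger guarantee with a smaller network. Their nodes are synthetic, so they give up GRAND's correspondence between input and output nodes. The lower bound holds with or without that correspondence.

**Future directions.** We have not determined the logarithmic factors, or the threshold for positive densities when $d\le2$. The mechanism of Theorem 2 is inefficient. Theorem 3 does not cover additive degree parameters or an unknown support. All results concern dense networks.

## References

- Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.
- Borgs, C., Chayes, J., Smith, A. and Zadik, I. (2018). Revealing network structure, confidentially. *FOCS*.
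- Bun, M., Kamath, G., Steinke, T. and Wu, Z. S. (2019). Private hypothesis selection. *NeurIPS*.
- Chen, H., Ding, J., d'Orsi, T., Hua, Y., Liu, C.-H. and Steurer, D. (2024). Private graphon estimation via sum-of-squares. *STOC*.
- Cheu, A. and Nayak, D. (2024). Differentially private multi-sampling from distributions. arXiv:2412.10512.
- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- Jiang, F., Bu, Y., Wu, S., Xu, G. and Zhu, J. (2026). Efficient synthetic network generation via latent embedding reconstruction. arXiv:2606.00934.
- Kellogg, O. D. (1928). On bounded polynomials in several variables. *Math. Z.* 27.
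- Liu, S., Bi, X. and Li, T. (2025). GRAND: Graph release with assured node differential privacy. arXiv:2507.00402.
- Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *JMLR* 21.
- Marchis, L., Klopp, O., Loh, P.-L. and Zadik, I. (2026). Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441.
- Raskhodnikova, S., Sivakumar, S., Smith, A. and Swanberg, M. (2021). Differentially private sampling from distributions. *NeurIPS*.
- Steinke, T., Nasr, M. and Jagielski, M. (2023). Privacy auditing with one (1) training run. *NeurIPS*.
- Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zare Moayedi, R., Yassaee, M. H. and Ebrahimi, J. B. (2026). Optimal private Gaussian multi-sampling. arXiv:2611.30146.

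# Appendix

## A Proof of Theorem 1 (Lower Bound)

We hide random signs in the latent density. A real network reveals some of them, and we show that a private release reveals fewer.

### A.1 Reading latent positions from a network

Given a distribution $F_0$ and Lipschitz functions $\psi_0\equiv1,\psi_1,\dots,\psi_d:[0,1]\to[0,1]$, define
$$D(x)=\int W(x,y)\,dF_0(y),\qquad\Phi(x)=\Big(\int W(x,y)\psi_l(D(y))\,dF_0(y)\Big)_{l=0}^d .$$
The map $\Phi$ is $C_0$-Lipschitz, with $C_0$ depending only on the model.

**Lemma A.1.** There are functions $\psi_l$, a Lipschitz density $f_*$, a ball $R\subset K$ and constants $\beta_0,c_0>0$ such that the following holds. If $\beta\le\beta_0$ and $F_0$ has density $f_0=(1-2\beta\,\mathrm{vol}K)f_*+2\beta$, then
$$\|\Phi(x)-\Phi(x')\|\ge c_0\|x-x'\|,\qquad\|\Phi(x)-\Phi(y)\|\ge c_0$$
for all $x,x'\in R$ and $y\in\operatorname{supp}f_*$.

*Proof.* Consider the following analytic functions of $(y_0,\dots,y_d)$:
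$$\det[\nabla_xW(y_0,y_l)]_{l=1}^d,\qquad W(y_s,y_l)-W(y_l,y_l)\quad(0\le s<l\le d).$$
By Assumption 1, none vanishes identically. Choose interior points at which all are nonzero. The vectors $(W(y_s,y_l))_{l=1}^d$, $0\le s\le d$, are then distinct. Hence there are positive weights $\pi_l$ such that, for $F_0=\sum_{l=1}^d\pi_l\delta_{y_l}$, the numbers $D(y_0),\dots,D(y_d)$ are distinct.

Choose $\psi_l$ with $\psi_l(D(y_s))=\mathbf 1\{s=l\}$ for $s,l\ge1$. Then $\Phi_0=D$ and $\Phi_l=\pi_lW(\cdot,y_l)$. So $\Phi$ has injective derivative at $y_0$ and separates $y_0$ from $y_1,\dots,y_d$.

With the $\psi_l$ fixed, $\Phi$ depends continuously in $C^1(K)$ on $F_0$ in the weak topology. Take $R$ small around $y_0$, let $f_*$ put mass $\pi_l$ very near $y_l$, and take $\beta_0$ small. ∎

For a network $H$ on $[n]$ with degrees $\deg_j$, put
$$Y_i=\Big(\frac1n\sum_jH_{ij}\psi_l(\deg_j/n)\Big)_{l=0}^d .$$

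**Lemma A.2.** If $H\sim P_F^n$ and $\mathrm{TV}(F,F_0)\le w\to0$, then
$$\mathbb E[\|Y_1-\Phi(Z_1)\|\mid Z_1]\le C(n^{-1/2}+w),\qquad\max_i\|Y_i-\Phi(Z_i)\|\to0\ \text{in probability}.$$

*Proof.* Given $Z_1$ and $Z_j$, the degree $\deg_j$ is within one of a binomial variable with success probability $D(Z_j)+O(w)$. Given $Z_i$, the variables $H_{ij}\psi_l(D(Z_j))$, $j\ne i$, are independent and bounded, with mean $\Phi_l(Z_i)+O(w)$. Variance bounds and the Lipschitz property of $\psi_l$ give the first claim. Hoeffding's inequality and a union bound give the second. ∎

### A.2 The hard family and the test

Let $\bar\beta=\beta+1/n$. Choose $\omega\to\infty$, with $\omega\le\log n$, so slowly that (3) still holds after multiplying its left side by $\omega^{2d+2}$. Set
$$w=\omega\sqrt{\bar\beta/n},\qquad\eta=\omega^2/\sqrt n,\qquad t=\omega^{3/2}n\bar\beta .$$
Choose $2k\asymp\eta^{-d}$ points $x_{j,s}$, $j\in[k]$, $s=\pm1$, in the concentric ball of half the radius of $R$. Take them at mutual distance at least $5(C_0+1)\eta/c_0$.

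Put $\lambda=(e^\varepsilon-1)Nw/k$. Since $w\le\omega\bar\beta$, our choices give
$$nw\to\infty,\qquad n^{-1/2}+w=o(\eta),\qquad n(\beta+w)=o(t),\qquad t=o(k),\tag{4}$$
$$\sqrt t=o(nw),\qquad\lambda\to0,\qquad\lambda t=o(nw).\tag{5}$$

Let $\mu_{j,s}$ be a fixed smooth bump density, rescaled to the ball of radius $\eta$ about $x_{j,s}$. For $\theta$ uniform on $\{\pm1\}^k$, define
$$f_\theta=(1-w)f_0+\frac wk\sum_j\mu_{j,\theta_j}.$$
The second term is $O(w)$ and has Lipschitz constant $O(w/\eta)=o(1)$. Thus $f_\theta$ belongs to the required class for a fixed $\Lambda_0$. Call a node *marked with index $j$* if it is drawn from the $j$th term of the sum. The marks are independent of $\theta$.

Let $\mathcal B_{j,s}$ be the ball of radius $(C_0+1)\eta$ about $\Phi(x_{j,s})$. These balls remain disjoint when their radii are doubled. For any network $H$, set $v_j(H)=s$ if exactly one $Y_i$ lies in $\mathcal B_{j,1}\cup\mathcal B_{j,-1}$ and it lies in $\mathcal B_{j,s}$. Otherwise set $v_j(H)=0$. If more than $t$ coordinates are nonzero, reset $v$ to zero. The test statistic is $\langle\theta,v(H)\rangle$.

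### A.3 The statistic on a real network

Let $\mathcal E$ be the event that $\max_i\|Y_i-\Phi(Z_i)\|\le c_0/4$ and at most $t$ nodes lie outside $\operatorname{supp}f_*$. By Lemma A.2 and (4), $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, only those nodes can have $Y_i$ within $c_0/2$ of $\Phi(R)$. In particular, $v$ is not reset.

Condition on $\theta$ and on node 1 being marked. Its index $j_1$ is uniform on $[k]$. By Lemma A.2 and Markov's inequality, $Y_1\in\mathcal B_{j_1,\theta_{j_1}}$ with probability $1-o(1)$.

Deleting the edges of node 1 changes every other $Y_i$ by $O(1/n)=o(\eta)$, and the resulting vectors are independent of $j_1$. On $\mathcal E$, they meet the doubled balls of at most $t$ indices. Hence the probability that $\mathcal E$ holds and another node falls in a ball of index $j_1$ is at most $t/k=o(1)$.

So all but $o_{\mathbb P}(nw)$ marked nodes contribute $+1$ to $\langle\theta,v\rangle$, in distinct coordinates. Each remaining marked node accounts for at most one other coordinate.

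Given the marks and the signs at marked indices, the other signs are uniform and independent of $H$. Their total contribution has second moment at most $t$. By (5),
$$\langle\theta,v(H)\rangle\ge(1-o_{\mathbb P}(1))\,nw.\tag{6}$$

### A.4 The statistic on a private release

Now let $v=v(\mathcal M(A))$. Condition on the marks of the hold-out nodes, and let $\mathcal J$ be their set of indices. Fix $j\notin\mathcal J$, and condition also on $\theta_{-j}$. Write $\mathbb E_\pm$ for expectation when $\theta_j=\pm1$.

We claim that every $[0,1]$-valued function $u$ of the output satisfies
$$\mathbb E_\pm u\le e^\lambda(\mathbb E_\mp u+Nw\delta/k).\tag{7}$$
The law of the hold-out positions does not depend on $\theta_j$. Switch the laws of the other positions one at a time. When switching node $i$, let $a(z)=\mathbb E[u\mid Z_i=z]$. Changing $z$ only resamples one row and column, so $\sup a\le e^\varepsilon\inf a+\delta$. The switch moves mass $w/k$, and therefore raises $\mathbb Eu$ by at most
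$$\frac wk(\sup a-\inf a)\le\frac wk\{(e^\varepsilon-1)\mathbb Eu+\delta\}.$$
Iterating at most $N$ times proves (7).

Applying (7) to positive and negative parts shows that, for $|u|\le1$,
$$\mathbb E[\theta_ju]\le(e^\lambda-1)\mathbb E|u|+e^\lambda Nw\delta/k.\tag{8}$$

Let $\Sigma=\sum_{j\notin\mathcal J}\theta_jv_j$ and $\phi(x)=\mathrm{clip}_{[-1,1]}(x/\sqrt t)$. Given $\theta_{-j}$, the quantity $u_j=v_j\phi(\Sigma-\theta_jv_j)$ is a function of the output alone. Moreover,
$$\theta_jv_j\phi(\Sigma)\le\theta_ju_j+v_j^2/\sqrt t,\qquad|\Sigma|\le\Sigma\phi(\Sigma)+\sqrt t .$$
Sum (8) over $j\notin\mathcal J$, using $\sum_j|v_j|\le t$. By (5) and $\delta=o(n/N)$,
$$\mathbb E|\Sigma|\le(e^\lambda-1)t+e^\lambda Nw\delta+2\sqrt t=o(nw).$$
Since $|\mathcal J|$ is at most a Binomial$(m,w)$ variable,
$$\langle\theta,v(\mathcal M(A))\rangle\le\Big(\frac1{1+\gamma}+o_{\mathbb P}(1)\Big)nw.\tag{9}$$

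A threshold between (6) and (9) separates the two laws with probability tending to one, on average over $\theta$. Hence their total variation distance tends to one for some choice of $\theta$. ∎

## B Proof of Theorem 2 (Arbitrary Latent Distributions)

### B.1 The resolution of a network

Let $\mathcal G_n$ consist of the functions
$$g(x)=\mathbb P(H\in E\mid Z_1=x,Z_2=z_2,\dots,Z_n=z_n),$$
over all sets $E$ of $n$-node networks and all $z_j\in K$. Replacing latent laws one node at a time gives
$$\mathrm{TV}(P_F^n,P_{F'}^n)\le n\sup_{g\in\mathcal G_n}\Big|\int g\,d(F-F')\Big|.\tag{10}$$

**Lemma B.1.** For large $n$, every $g\in\mathcal G_n$ has derivatives of each fixed order $l$ bounded by $C_ln^{l/2}$ on $K$. Its degree-$r$ Taylor polynomial at any point of $K$ has error at most $C2^{-r}$ within distance $n^{-1/2}/2$.

*Proof.* Let $x$ be complex and within $n^{-1/2}$ of $K$. The real part of $W(x,z_j)$ is bounded away from 0 and 1, and its imaginary part is $O(n^{-1/2})$. Thus
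$$|W(x,z_j)|+|1-W(x,z_j)|\le1+C/n .$$
Expanding $g$ over the possible rows of node 1 gives $|g(x)|\le(1+C/n)^{n-1}\le e^C$. Cauchy's estimates along complex lines give both claims. ∎

### B.2 Covering and selection

Partition $K$ into $O(n^{d/2})$ cells of diameter at most $n^{-1/2}/2$, and take $r=\lceil3\log_2n\rceil$. By Carathéodory's theorem, the restriction of $F$ to a cell shares its moments of degree at most $r$ with a positive measure on $O(r^d)$ points of the closed cell. Round these points to an $n^{-3}$-net of $K$. Round the weights to multiples of $n^{-d-3}$, keeping total mass one.

By Lemma B.1 and (10), these operations change $P_F^n$ by $O(1/n)$. We obtain an $O(1/n)$-cover $\mathcal Q$ of all the network laws, with
$$\log|\mathcal Q|\le L:=Cn^{d/2}(\log n)^{d+1}.$$

Split the input nodes into $s=\lfloor N/n\rfloor$ disjoint groups of size $n$. The induced networks are independent draws from $P_F^n$. Let $\hat P$ be their empirical law, and define
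$$\mathrm{sc}(Q)=\max_{Q_1,Q_2\in\mathcal Q}\big|(Q-\hat P)\{H:Q_1(H)>Q_2(H)\}\big|.$$
Select $Q\in\mathcal Q$ with probability proportional to $\exp\{-\varepsilon s\,\mathrm{sc}(Q)/2\}$, and release one draw from $Q$. One node changes each score by at most $1/s$, so this is $(\varepsilon,0)$-node private.

Let $Q_*$ be a nearest element of $\mathcal Q$ to $P_F^n$. By Hoeffding's inequality and union bounds, with probability tending to one,
$$\mathrm{sc}(Q_*)\le C/n+C\sqrt{L/s},\qquad\mathrm{sc}(Q)\le\mathrm{sc}(Q_*)+4L/(\varepsilon s).$$
Finally, $\mathrm{TV}(Q,Q_*)\le\mathrm{sc}(Q)+\mathrm{sc}(Q_*)$, and $L=o(\varepsilon s)$. ∎

## C Proof of Theorem 3 (Bounded Densities)

### C.1 A stable anchor fit

Identify $K^M$ with $M\times d$ matrices whose rows lie in $K$. Write $P(X)=\sigma(XX^\top)$ entrywise, and $\mathrm{dist}(X,X')=\min_O\|XO-X'\|$ over orthogonal $O$. We call every such $O$ a rotation. Fix $\kappa>0$ with $\mathbb E[Z_1Z_1^\top]\succeq4\kappa I$ throughout $\mathcal F(\beta,\Lambda)$.

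We use Lemma 5.4 of Tu et al. (2016), which states that
$$\|XX^\top-X'X'^\top\|^2\ge2(\sqrt2-1)\,\lambda_{\min}(X^\top X)\,\mathrm{dist}(X,X')^2.\tag{11}$$
Define
$$\mathcal L_B(\Theta)=\sum_{i,j}\{\Psi(\Theta_{ij})-B_{ij}\Theta_{ij}\},\qquad L_B(X)=\mathcal L_B(XX^\top),$$
and let $\hat X$ minimize $L_B$ on $K^M$.

**Lemma C.1.** One can compute $\tilde X\in K^M$ and $\chi\in[0,1]$ from $B$ in polynomial time, with the following properties.

1. If $\chi>0$, then $\tilde X^\top\tilde X\succeq\kappa MI$ and $\mathrm{dist}(\tilde X,\hat X)\le1/M$.
2. If $B,B'$ differ at one node, then $|\chi-\chi'|\le C/M$. If also $\chi>0$, then $\sum_j\|\tilde x_j-\tilde x_j'\|\le C$ after a rotation.
3. Under the model, let $Z$ be the matrix of anchor positions. With probability tending to one, $\chi=1$ and $\mathrm{dist}(\hat X,Z)\le C$.

*Proof.* Call $B$ *$s$-regular* if some $X^\circ\in K^M$ has $X^{\circ\top}X^\circ\succeq\kappa MI$ and $\|B-P(X^\circ)\|_{\rm op}\le sM$. Steps 1–3 assume this with $s\le s_0$, where $s_0$ is a small constant.

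*Step 1: quadratic growth.* Put $\Theta^\circ=X^\circ X^{\circ\top}$. Strong convexity of $\Psi$ gives
$$\mathcal L_B(\Theta)-\mathcal L_B(\Theta^\circ)\ge c\|\Theta-\Theta^\circ\|^2-sM\|\Theta-\Theta^\circ\|_*,\tag{12}$$
where $\|\cdot\|_*$ is the nuclear norm. For $\Theta=\hat X\hat X^\top$, the difference has rank at most $2d$, so $\|\Theta-\Theta^\circ\|\le CsM$. With (11), this yields
$$\mathrm{dist}(\hat X,X^\circ)\le Cs\sqrt M,\qquad\hat X^\top\hat X\succeq\tfrac12\kappa MI,\qquad\|\hat E\|_{\rm op}\le CsM,\tag{13}$$
where $\hat E=P(\hat X)-B$.

For $X\in K^M$, rotate $\hat X$ to be nearest to $X$. Put $\Delta=X-\hat X$ and $\Omega=XX^\top-\hat X\hat X^\top$. First-order optimality gives $\langle\hat E,\Omega-\Delta\Delta^\top\rangle\ge0$. Hence, by (11) and (13),
$$L_B(X)-L_B(\hat X)\ge c\|\Omega\|^2-CsM\|\Delta\|^2\ge c'M\,\mathrm{dist}(X,\hat X)^2.\tag{14}$$

*Step 2: stability.* Let $B'$ differ from $B$ at node $e$, and let $\hat X'$ be its minimizer. Rotate $\hat X'$ to minimize $\rho=\|\hat X'_{-e}-\hat X_{-e}\|$, where row $e$ is omitted. Compare the two differences
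$$L_B(\hat X_e,\hat X'_{-e})-L_B(\hat X_e,\hat X_{-e}),\qquad L_{B'}(\hat X'_e,\hat X'_{-e})-L_{B'}(\hat X'_e,\hat X_{-e}).$$
The first is at least $cM\rho^2$ by (14), and the second is nonpositive. Their terms not involving $e$ agree. Their other terms total at most $C\sum_{j\ne e}\|\hat X'_j-\hat X_j\|\le C\sqrt M\rho$. Thus $\rho\le CM^{-1/2}$, and $\sum_j\|\hat X_j'-\hat X_j\|\le C$.

*Step 3: computation.* Minimize the convex function $\mathcal L_B$ over $\{\Theta\succeq0:\Theta_{ii}\le1\}$ to additive accuracy one. These matrices have nuclear norm at most $M$, so (12) gives $\|\Theta-\Theta^\circ\|\le C\sqrt{s_0}M$. Factor the best rank-$d$ approximation of $\Theta$, and project its rows onto $K$. By (11) and (13), the result is within $C\sqrt{s_0M}$ of $\hat X$, up to rotation.

We have $\nabla L_B(X)=2(P(X)-B)X$. Within this radius,
$$\begin{aligned}\langle\nabla L_B(X)-\nabla L_B(\hat X),\Delta\rangle&=\langle P(X)-P(\hat X),\Omega+\Delta\Delta^\top\rangle+2\langle\hat E,\Delta\Delta^\top\rangle\\&\ge c\|\Omega\|^2-C\|\Omega\|\|\Delta\|^2-Cs_0M\|\Delta\|^2\ge c'M\|\Delta\|^2 .\end{aligned}$$
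Also $\|\nabla L_B(X)-\nabla L_B(\hat X)\|\le CM\|\Delta\|$. Projected gradient descent has $\hat X$ as a fixed point. With step $c/M$, it therefore contracts $\mathrm{dist}(X,\hat X)$ by a fixed factor. After $C\log M$ steps, the distance is at most $1/M$. On every input, regular or not, let $\tilde X$ be the output of this procedure.

*Step 4: the weight.* Put $\tilde E=P(\tilde X)-B$ and
$$\chi=\mathrm{clip}_{[0,1]}\Big(\frac{\lambda_{\min}(\tilde X^\top\tilde X)}{\kappa M}-1\Big)\,\mathrm{clip}_{[0,1]}\Big(2-\frac{2\operatorname{tr}\tilde E^4}{(s_0M/2)^4}\Big).$$
If $\chi>0$, then $B$ is $(s_0/2)$-regular. Each neighbor $B'$ is then $s_0$-regular, since $\|B-B'\|_{\rm op}\le2\sqrt M$. Steps 2 and 3 give property 1 and the bound on $\sum_j\|\tilde x_j-\tilde x_j'\|$.

Consequently, the eigenvalue in $\chi$ changes by $O(1)$. The bounded entries of $\tilde E$ change by $O(M)$ in total, so $\operatorname{tr}\tilde E^4$ changes by $O(M^3)$. This proves property 2, the case $\chi=\chi'=0$ being trivial.

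Under the model, with probability tending to one, $Z^\top Z\succeq3\kappa MI$ and $\|B-P(Z)\|_{\rm op}\le C\sqrt M$. The latter is the standard bound for symmetric matrices with independent bounded centered entries (Vershynin, 2018, Corollary 4.4.8), with the diagonal adding at most one. Apply (13) with $X^\circ=Z$ and $s=CM^{-1/2}$. Then $\mathrm{dist}(\hat X,Z)\le C$ and $\operatorname{tr}\tilde E^4=O(M^3)$, which gives property 3. ∎

We also need the anchor errors to cancel on average. Define
$$G(x)=M^{-1}\sum_j\sigma(x^\top Z_j)\tilde x_j .$$

**Lemma C.2.** With probability tending to one, after rotating $\tilde X$,
$$\|\tilde X-Z\|\le C,\qquad\sup_K\|\hat G-G\|\le CM^{-1/2},\qquad\int\|\hat G-G\|^2\,dF\le M^{-7/5}.$$

*Proof.* Rotate $\hat X$ to be nearest to $Z$, and $\tilde X$ to be nearest to $\hat X$. The first two claims follow from Lemma C.1 and Cauchy–Schwarz. The matrix $\Delta=\hat X-Z$ lies in $\mathcal T=\{U:Z^\top U\text{ is symmetric}\}$.

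Put $E=B-P(Z)$ and $\tau=\sqrt{(\log M)/M}$. Work on the event from Step 4. By Hoeffding's and Chernoff's inequalities, we may also assume that every row of $EZ$ is $O(M\tau)$, and that $O(M\tau)$ anchors lie within $C\tau$ of $\partial K$.

Let $\Gamma=(P(\hat X)-B)\hat X$. Since $\sum_l\|\Delta_l\|\le C\sqrt M$,
$$\Gamma_j=\sum_l\{\sigma(\hat X_j^\top Z_l)-\sigma(Z_j^\top Z_l)\}Z_l+O(M\tau).$$
Optimality gives $\Gamma_j^\top\Delta_j\le0$, while the displayed sum has inner product at least $cM\|\Delta_j\|^2$ with $\Delta_j$. Thus $\|\Delta_j\|\le C\tau$ and $\|\Gamma_j\|\le CM\tau$. Moreover, $\Gamma_j=0$ unless $\hat X_j\in\partial K$. Therefore $\|\Gamma\|\le C(M\tau)^{3/2}$.

Define $\mathcal HU=\{\sigma'(ZZ^\top)\circ(ZU^\top+UZ^\top)\}Z$, where $\circ$ is the entrywise product. Taylor expansion gives $\Gamma=\mathcal H\Delta-EZ-E\Delta$, up to a matrix with rows $O(M\tau^2)$. Hence
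$$\|\mathcal H\Delta-EZ\|\le CM^{3/4}\log M.\tag{15}$$
The operator $\mathcal H$ is symmetric. For $U\in\mathcal T$,
$$\langle\mathcal HU,U\rangle\ge c\|ZU^\top+UZ^\top\|^2\ge c'M\|U\|^2,$$
because the cross term $2\operatorname{tr}\{(Z^\top U)^2\}$ is nonnegative.

Each coordinate of $M(\hat G-G)(x)$ equals $\langle Q_x,\Delta\rangle+O(1)$, where $Q_x$ has bounded rows and depends only on $x$ and $Z$. There is $U_x\in\mathcal T$, also depending only on $x$ and $Z$, with $\|U_x\|\le CM^{-1/2}$ and $\langle\mathcal HU_x,\cdot\rangle=\langle Q_x,\cdot\rangle$ on $\mathcal T$. By (15),
$$\langle Q_x,\Delta\rangle=\langle U_x,EZ\rangle+O(M^{1/4}\log M).$$
Independence of the edges gives $\mathbb E[\langle U_x,EZ\rangle^2\mid Z]\le C$. So the expectation of $\int\|\hat G-G\|^2dF$, restricted to our event, is $O(M^{-3/2}\log^2M)$. Markov's inequality finishes the proof. ∎

### C.2 Bounds on the kernel

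For polynomials of degree at most $r$ on the unit ball, $\sup\|\nabla p\|\le r^2\sup|p|$ (Kellogg, 1928). Thus $|p|$ exceeds half its supremum on a ball of radius $cr^{-2}$ on which $\varrho\ge cr^{-2}$. It follows that $\sup|p|\le r^C\|p\|_{L^2(\varrho)}$, and so $|\Pi|\le r^{2C}$. By iterating Kellogg's inequality and summing Taylor series, $\Pi$ and its derivatives of order at most three are $r^{O(1)}$ when both arguments have norm at most $1+r^{-2}$.

Suppose $\chi>0$. Then $D\hat G\succeq cI$, so $V$ and its Lipschitz constant are $O(1/N)$. For $C_1$ large, the definition of $S$ gives
$$S(u,x)=0\ \text{ if }\|u-x\|>2h,\qquad|S-S_0|\le r^Ch^{-d}\Big(\frac bh+\frac1{Nh^2}\Big)=o(h^{-d}),\tag{16}$$
$$|S|=\tilde O(h^{-d}),\qquad\mathrm{Lip}\,S(u,\cdot)=\tilde O(h^{-d-1}).\tag{17}$$

### C.3 Privacy

All steps after the anchor fit commute with rotations. The proposals are uniform and $W$ is rotation invariant. Hence rotating $\tilde X$ does not change the output law.

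For neighboring inputs, use the same proposals and batches. These, and the decision to stop in Step 2, are independent of the data. Since $p_t\in[a_-/(2a_+),1/2]$, the log-likelihood ratio of the acceptance bits is at most $C\sum_t|p_t-p_t'|$. The output is a postprocessing of these bits and the proposals.

*A non-anchor changes.* Only its own estimate $\hat x_i$ changes. Proposals using its batch are more than $4h$ apart, so at most two of the $\hat f_t$ change. By (17),
$$\sum_t|p_t-p_t'|=\tilde O(n^{d/2}/N).$$

*An anchor changes.* If $\chi$ or $\chi'$ is zero, each $p_t$ changes by $O(1/N)$. Otherwise, align the fits using Lemma C.1. The gradient of the objective in (1) changes by $O(1)$ uniformly, and that objective is $cM$-strongly convex. So every $\hat x_i$ moves by $O(1/N)$. Also, $V$ changes by $O(N^{-2})$.

Each term $S(U_t,\hat x_i)$ therefore changes by $\tilde O(h^{-d-1}/N)$. The truncated sum changes by at most $2q$ times this amount, however the estimates are clustered. Hence
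$$\sum_t|p_t-p_t'|=\tilde O\big(n/(Nh)\big)=\tilde O(n^{3/2}/N).$$

Since $d\ge3$, both privacy losses are at most $\varepsilon$ when the constant in Theorem 3 is large.

### C.4 Accuracy

Condition on anchor positions and edges for which $\chi=1$ and Lemma C.2 holds. The non-anchor estimates are then independent copies of a random vector $\hat x$. Let $f^\circ(u)=\mathbb ES(u,\hat x)$. By (2), $\int f^\circ=1$.

For a node at position $x$, write
$$M^{-1}\sum_jA_{ij}\tilde x_j=G(x)+\xi .$$
Here $\xi$ is an average of $M$ independent bounded centered vectors. Let $x^*$ be the solution of (1) with $\xi$ replaced by zero, and put $e=\hat x-x^*$. Strong convexity gives
$$\|x^*-x\|\le C\|\hat G(x)-G(x)\|\le CN^{-1/2},\qquad\|e\|\le C\|\xi\|.\tag{18}$$

*Step 1: the law of the accepted points.* By (18) and Hoeffding's inequality, $\|\hat x-x\|>h$ has probability at most $Ce^{-cNh^2}$. This is smaller than every power of $1/n$. Equations (16)–(18) then give, uniformly in $u$,
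$$f^\circ(u)=\int S(u,x)f(x)\,dx+\tilde O\big(1/(h\sqrt N)\big)+o(1)\in[2a_--o(1),\,a_+/2+o(1)].$$
Also $\mathbb P(\|\hat x-u\|\le2h)\le Ch^d$.

The batches fit with probability tending to one, so we may analyze an unlimited supply of non-anchors. The two batches of estimates are then independent Poisson processes. The untruncated estimate at $u$ has mean $f^\circ(u)$, and its jumps and variance are $\tilde O(1/(Nh^d))$.

By Bernstein's inequality, truncation and clipping are both inactive except with probability $n^{-6}$. By Cauchy–Schwarz, a proposal at $u$ is accepted with probability
$$\{f^\circ(u)+O(n^{-3})\}/(2a_+),$$
and this function is the same for both batches.

Some proposal has two neighbors with probability $O(n^3h^{2d})=o(1)$. Otherwise, different proposals use different batches or disjoint regions of one Poisson process. Their acceptance decisions are then independent, given the proposals. At least $n$ proposals are accepted with probability tending to one. Thus the first $n$ accepted points are within $o(1)$ in total variation of $n$ independent draws from the distribution $F^\circ$ with density $f^\circ$.

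*Step 2: removing the estimation noise.* Let $g\in\mathcal G_n$. Apply (2) to its Taylor polynomial at $\hat x$. Lemma B.1 and (16) give
$$\int gf^\circ=\mathbb E\big[g(\hat x)-\tfrac12\langle V(\hat x),\nabla^2g(\hat x)\rangle\big]+O(n^{-3}).\tag{19}$$

Suppose $x$ is at least $(\log N)/\sqrt N$ from $\partial K$. Then $x^*$ is interior, and so is $\hat x$ except with probability $O(N^{-10})$. In that case $\hat G(\hat x)-\hat G(x^*)=\xi$, so $e=D\hat G(x^*)^{-1}\xi+O(\|\xi\|^2)$. Using $\|\tilde X-Z\|\le C$, we obtain, conditionally on $x$,
$$\mathbb Ee=O(N^{-1}),\quad\mathbb Eee^\top=V(x^*)+O(N^{-3/2}),\quad\mathbb Ee^{\otimes3}=O(N^{-2}),\quad\mathbb E\|e\|^4=O(N^{-2}).$$

Expand $g$ to third order and $\nabla^2g$ to first order about $x^*$, with the derivative bounds of Lemma B.1. Replacing $V(\hat x)$ by $V(x^*)$ costs $O(nN^{-3/2})$. The two terms $\frac12\langle V(x^*),\nabla^2g(x^*)\rangle$ cancel. The bracket in (19) therefore has conditional mean
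$$g(x^*)+O(\sqrt n/N+n^2/N^2).$$

The remaining positions have $F$-probability $O((\log N)/\sqrt N)$. For them, (18) bounds the conditional error by $O(\sqrt{n/N})$. Let $F^*$ be the law of $x^*$ when $x\sim F$. By (10),
$$\mathrm{TV}(P^n_{F^\circ},P^n_{F^*})\le C\Big(\frac{n^{3/2}\log N}N+\frac{n^3}{N^2}+\frac1{n^2}\Big)\to0 .$$

*Step 3: removing the anchor bias.* Couple each latent position $x$ with its image $x^*$. Edge probabilities are bounded away from 0 and 1. By (18) and Lemma C.2, the expected conditional Kullback–Leibler divergence between the two networks is at most
$$Cn^2\int\|x^*-x\|^2\,dF\le Cn^2N^{-7/5}\to0,$$
since $n\le N^{2/3}$. Pinsker's inequality gives $\mathrm{TV}(P^n_{F^*},P_F^n)\to0$. All bounds are uniform over $\mathcal F(\beta,\Lambda)$, so Steps 1–3 show that the release error tends to zero.

Finally, the work beyond Lemma C.1 consists of linear algebra of polylogarithmic size, together with convex problems and integrals in fixed dimension. Computing each $p_t$ to accuracy $N^{-3}$ takes polynomial time. This adds only $O(nN^{-3})$ to the privacy loss and to the release error. ∎
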